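# The Communication Cost of Federated Credible Intervals under Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated sampling algorithms aim to deliver what a point estimate cannot, such as a credible interval, while sending few bits. Their guarantees usually concern a single sample. We determine the communication cost of the interval itself. Suppose that a smooth potential on $\mathbb R^d$ is split among $n$ devices, and that the posterior satisfies a log Sobolev inequality with condition number $\kappa$. Then an interval for one coordinate, with posterior mass within $\varepsilon$ of 95%, costs $\tilde\Theta(n\kappa d/\varepsilon^2)$ bits, provided that $d$ is at least polylogarithmic in $\kappa/\varepsilon$. The lower bound holds for every randomized protocol, even with unlimited local computation and a shared random seed. Plain Monte Carlo with a suitable sampler is therefore optimal up to logarithms.

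## 1 Introduction

In federated learning, the loss $F=\sum_iF_i$ is spread over devices that talk to a central server, and the scarce resource is communication. The Bayesian version of the problem replaces the minimizer of $F$ by the posterior $\pi\propto\exp(-F)$.

Sun, Salim and Richtárik [1] motivate this version by the computation of confidence intervals. They propose Langevin-MARINA, a Langevin algorithm driven by the compressed gradient estimator of [2], and they analyze it under a log Sobolev inequality (LSI). Their theorem bounds the cost of one approximate sample. Turning it into an interval with coverage error $\varepsilon$, through independent runs, gives at best a bound of $\tilde O(n\kappa^2d^2/\varepsilon^4)$ transmitted real numbers. They suggest saving communication by compressing the Gaussian noise or by sharing a seed.

We ask how far any such improvement can go. The answer does not follow from the cost of sampling. An interval consists of two numbers, each device can integrate exactly against its own data, and the work spent on one sample might be reused for the next. One could therefore hope for a cost per device such as $\mathrm{poly}(\kappa,d)+\varepsilon^{-2}$ or $\mathrm{poly}(\kappa,d)/\varepsilon$. We show that the four factors $n$, $\kappa$, $d$ and $\varepsilon^{-2}$ must be multiplied.

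### 1.1 Related Work

Federated samplers have been analyzed under convexity [3, 4, 6] and under LSI [1, 5]. These analyses concern particular algorithms.

In the oracle model, Zhou and Suzuki [7] prove that one sample under LSI needs $\Omega(\kappa)$ first-order queries. Zou and Wang [8] show that the query complexity is $\exp((\log d)^{1/2+o(1)})$ at fixed conditioning and accuracy. Query lower bounds do not constrain devices that know their whole loss. Bit lower bounds for unrestricted protocols are known in distributed convex optimization [9, 10]. We know of no earlier one for credible intervals of a smooth posterior.

Two results on estimation are closest to ours. Gopalan et al. [11] study expectations under a product of two distributions, each known to one party. There a debiasing protocol costs $O(1/\varepsilon)$ times the length of a sample. Our theorem shows that this saving is unavailable for posteriors. Chierichetti and Haddadan [12] show that an algorithm crawling a graph needs on the order of $t_{\rm mix}d_{\rm avg}/\varepsilon^2$ queries to estimate an average. Lemma 1 below is a bounded-degree version of that phenomenon, adapted to our use.

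We also borrow the lifting theorem of [13], the idea of embedding a lifted problem in a continuous one [14], symmetrization [15], and the use of products of low-dimensional instances [16].

| Result | Assumption | Applies to | Total communication |
|---|---|---|---|
| [1], independent runs | LSI | Langevin-MARINA | $\tilde O(n\kappa^2d^2/\varepsilon^4)$ reals |
| **Theorem 1** | LSI | best possible protocol | $\tilde\Theta(n\kappa d/\varepsilon^2)$ bits |
| **Theorems 1 and 2** | strong convexity, $\kappa=2$ | best possible protocol | $\tilde\Theta(nd/\varepsilon^2)$ bits |

*Table 1: Cost of a credible interval with coverage error $\varepsilon$. Tildes hide powers of $\log(n\kappa d/\varepsilon)$.*

### 1.2 Contributions

- We prove that every protocol needs $\tilde\Omega(n\kappa d/\varepsilon^2)$ bits to compute a credible interval under LSI. In the hard instances, the marginal of interest belongs to a known one-parameter family.
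- We prove a lower bound of $\tilde\Omega(nd/\varepsilon^2)$ bits for strongly convex potentials with condition number 2.
- We deduce that $M$ independent draws of even one coordinate cost $\tilde\Theta(Mn\kappa d)$ bits.

The matching upper bound combines two published convergence theorems [17, 18]. We include it to show that the lower bounds are tight.

### 1.3 Paper organization

Section 2 states the problem. Section 3 describes the communication model, a sampler and the hard instances. Section 4 gives the main results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Mathematical problem

A $C^2$ function is $L$-smooth if its Hessian has operator norm at most $L$. Device $i\in\{1,\dots,n\}$ holds $F_i:\mathbb R^d\to\mathbb R$. We set $F=\sum_iF_i$ and $\pi\propto\exp(-F)$.

**Assumption 1.** The functions $F_1,\dots,F_n$ and $F$ are $L$-smooth, $\|\nabla F_i(0)\|^2\le Ld$ for every $i$, and $\pi$ satisfies LSI with constant $\mu$. That is, for smooth $f$,
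$$\mathrm{Ent}_\pi(f^2)\le\frac2\mu\int\|\nabla f\|^2d\pi .$$

The numbers $L$ and $\mu$ are public. By rescaling space, only $\kappa=L/\mu$ matters.

**Definition 1.** An interval $I\subset\mathbb R$, bounded or not, is *$\varepsilon$-credible* if $|\pi(x_1\in I)-0.95|\le\varepsilon$.

We do not require $I$ to be short or equal-tailed, which only strengthens the lower bounds.

### 2.2 Isoperimetry and optimal transport

We write $H_\pi$ for the Kullback-Leibler divergence to $\pi$, $J_\pi$ for the relative Fisher information, and $\gamma$ for the standard Gaussian density in any dimension. Let $C_{\rm LS}(\pi)$ be the smallest admissible $1/\mu$. We use the following standard facts [21].

- **(F1)** A $\mu$-strongly convex potential gives LSI with constant $\mu$. LSI gives $W_2^2(\sigma,\pi)\le\frac2\mu H_\pi(\sigma)\le\mu^{-2}J_\pi(\sigma)$.
- **(F2)** The constant $C_{\rm LS}$ of a product is the maximum of the constants of its factors.
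- **(F3)** Multiplying a density by a function with values in $[a,b]$, and renormalizing, multiplies $C_{\rm LS}$ by at most $b/a$.
- **(F4)** Write $\mathcal E=\int\|\nabla f\|^2d\pi$. If $\mathrm{Ent}_\pi(f^2)\le a\mathcal E+b\int f^2d\pi$ and $\mathrm{Var}_\pi(f)\le c\,\mathcal E$ for all $f$, then $\mathrm{Ent}_\pi(f^2)\le(a+(b+2)c)\,\mathcal E$.

All constants implicit in $O$, $\Omega$ and $\asymp$ are universal.

## 3 Federated learning

### 3.1 Communication protocols

**Definition 2.** In a *protocol*, all parties share an unlimited random seed. The server has no input. It repeatedly chooses a device, sends it a message and receives a reply, and it finally produces an output. Messages are nonempty self-delimiting bit strings. A reply may depend arbitrarily on the device's input, the seed, and the earlier messages on that device's link. The *cost* is the expected total number of bits, in both directions, on the worst input.

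This model covers every compression operator, error feedback rule and local training scheme implemented with finitely many bits.

### 3.2 Example of a protocol

Rescale so that $L=1$. Algorithm 1 is the proximal sampler, with each inner draw made by Gibbs sampling.

> **Algorithm 1.** Draw $x_0\sim\mathcal N(0,I)$. For $j=0,\dots,K-1$:
>
> 1. Draw $y_j\sim\mathcal N(x_j,I/2)$ and then $x\sim\mathcal N(y_j,I)$, using the seed.
> 2. Repeat $K'$ times: resample a uniformly random coordinate of $x$ from its conditional law under $\pi_{y_j}\propto\exp(-F-\|\cdot-y_j\|^2)$.
> 3. Set $x_{j+1}=x$.
>
> Return $x_K$.

**Proposition 1.** *Under Assumption 1, for $\eta\in(0,1/2)$, Algorithm 1 can be implemented with $O(\kappa d\log^4(n\kappa d/\eta))$ bits per link and total variation error at most $\eta$.*

### 3.3 Hard instances

We start from a discrete problem, turn it into a low-dimensional posterior, and then amplify it in dimension $d$.

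#### 3.3.1 Shared graphs

Let $\ell$ be even and $N=2^{\ell/2}$. Let $T\ge2$ and $\delta\le1/4$ be powers of two with
$$C_0\le T/\delta^2\le\sqrt N,\tag{1}$$
where $C_0$ is a large constant. In particular, $\ell$ is large. We call elements of $\{\pm1\}^\ell$ *names*, and we write $o=(1,\dots,1)$.

**Definition 3.** A *graph of sign* $\theta\in\{\pm1\}$ is a set of names $V\ni o$ together with permutations $\tau_1,\dots,\tau_5$ of $V$, such that:

1. The communities $V_\pm=\{u\in V:u_1=\pm1\}$ have sizes $N(1\pm\theta\delta)$.
2. The maps $\tau_1,\tau_2$ preserve each community, $\tau_3=\tau_1^{-1}$ and $\tau_4=\tau_2^{-1}$. On each community, the resulting 4-regular multigraph has second eigenvalue at most $7/2$.
3. The map $\tau_5$ swaps $N/T$ disjoint pairs of $V_+\times V_-$, called *bridges*, and fixes all other vertices.

The *record* $r(u)\in\{\pm1\}^{1+5\ell}$ is $(1,\tau_1u,\dots,\tau_5u)$ if $u\in V$, and $(-1,\dots,-1)$ otherwise.

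Let $n\ge2$, and let $n'$ be the largest odd integer strictly below $n$. Then $n'\ge n/3$.

**Definition 4.** A *sharing* of width $k$ gives each device $i\le n'$ a table $a^i:\{\pm1\}^\ell\to\{\pm1\}^k$. It gives device $n$ a decoder $D:\{\pm1\}^\ell\times\{\pm1\}^k\to\{\pm1\}^{1+5\ell}$. For every name $u$, these satisfy
$$a(u):=\sum_{i\le n'}a^i(u)\in\{\pm1\}^k,\qquad D(u,a(u))=r(u).$$

**Proposition 2.** *For some $k=O(\ell^3)$, every protocol that finds $\theta$ with probability at least $2/3$, on every sharing of width $k$, has cost $\Omega(nT/\delta^2)$.*

#### 3.3.2 From a graph to a posterior

**Proposition 3.** *Let $k$ be as above and $d_0=2\ell+2k$. From its own part of a sharing, each device can construct a function $\Phi_i$ on $\mathbb R^{d_0}$ such that the following hold for $\Phi=\sum_i\Phi_i$ and $\varrho\propto e^{-\Phi}$.*

1. *All the $\Phi_i$ and $\Phi$ are $\ell^{O(1)}$-smooth, and $\|\nabla\Phi_i(0)\|\le\ell^{O(1)}$.*
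2. *$C_{\rm LS}(\varrho)\le T\ell^{O(1)}$.*
3. *For a public linear form $X$ of norm at most 1, and all $0<s\le1/2$,*
$$\mathbb E_\varrho\cos(sX)\ge1-s^2-O(1/N),\qquad|\mathbb E_\varrho\sin(sX)-\theta\delta s|\le\delta s/4+O(1/N).$$

#### 3.3.3 From low dimension to high dimension

Let $\Phi=\sum_i\Phi_i$ be any potential on $\mathbb R^{d_0}$, with law $\varrho\propto e^{-\Phi}$, and let $X$ be a linear form of norm at most 1. Put $m=\lfloor(d-1)/d_0\rfloor\ge1$. Write a point of $\mathbb R^d$ as $(t,z_1,\dots,z_m,z')$, where $t$ is the first coordinate and $z_j\in\mathbb R^{d_0}$. Define
$$F=\frac{t^2+\|z'\|^2}2+\sum_{j=1}^m\Phi(z_j)-\log\big(1+h(t)\sin S\big),\qquad S=\frac1{\sqrt m}\sum_{j=1}^mX(z_j).\tag{2}$$
Here $h(t)=c_0(1-2t^2)e^{-t^2/2}$. The constant $c_0>0$ is small enough that $|h|\le1/2$, and that the gradient and Hessian of $(t,S)\mapsto\log(1+h(t)\sin S)$ have norm at most $1/4$. Each device $i<n$ holds $F_i=\sum_j\Phi_i(z_j)$, and device $n$ holds the remaining terms.

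**Proposition 4.** *There is a constant $C_1\ge1$ such that, for $\varepsilon\le0.01$, any $\varepsilon$-credible interval for (2) determines the number*
$$\beta=\mathrm{Im}\,\big(\mathbb E_\varrho\, e^{\mathrm iX/\sqrt m}\big)^m$$
*within $C_1\varepsilon$, by a formula that does not depend on $\Phi$.*

All $m$ blocks carry the same bias $\delta$, so $|\beta|$ is of order $\delta\sqrt m$. An interval therefore detects a bias of order $\varepsilon/\sqrt m$, while by (F2) the repetition does not worsen the condition number. This is where the factor $d$ comes from.

## 4 The cost of a credible interval

Let $\mathsf{CI}(n,d,\kappa,\varepsilon)$ be the least cost of a protocol that, on every input satisfying Assumption 1, outputs an $\varepsilon$-credible interval with probability at least $2/3$.

**Theorem 1.** *There is a constant $C$ with the following property. Let $n\ge2$, $\kappa\ge2$, $0<\varepsilon\le1/C$ and $d\ge\log^C(\kappa d/\varepsilon)$. Then*
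$$\frac{n\kappa d}{\varepsilon^2\log^C(\kappa d/\varepsilon)}\ \le\ \mathsf{CI}(n,d,\kappa,\varepsilon)\ \le\ \frac{Cn\kappa d}{\varepsilon^2}\log^4\frac{n\kappa d}\varepsilon .$$

Both $\kappa$ and $1/\varepsilon$ may be as large as $\exp(d^{c})$ for a constant $c>0$. Hence no polynomial overhead in $n$, $\kappa$ and $d$ can lower the exponent of $1/\varepsilon$.

Our proof uses nonconvexity only to obtain the factor $\kappa$.

**Theorem 2.** *There is a constant $C$ with the following property. Let $n\ge2$, $\kappa=2$, $0<\varepsilon\le1/C$ and $d\ge\log^C(d/\varepsilon)$. Even under the additional promise $\frac L2I\preceq\nabla^2F\preceq LI$, an $\varepsilon$-credible interval costs at least $nd/(\varepsilon^2\log^C(d/\varepsilon))$ bits.*

Empirical quantiles turn samples into intervals, so Theorem 1 also constrains samplers.

**Corollary 1.** *For some constant $C$, let $n,\kappa\ge2$, $M\ge C$ and $d\ge\log^C(\kappa dM)$. Consider the task of producing $M$ numbers whose joint law is within total variation distance $1/10$ of $M$ independent draws of $x_1$ under $\pi$. Its optimal cost under Assumption 1 is $Mn\kappa d$, up to powers of $\log(Mn\kappa d)$.*

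We can now compare with [1]. Take any variant of Langevin-MARINA that exchanges an expected $\bar b$ bits per device and per iteration. Whatever its compressor, its step size and its treatment of the noise, it needs
$$\tilde\Omega\Big(\frac d{\bar b}\cdot\frac\kappa{\varepsilon^2}\Big)$$
iterations in total before any post-processing can extract an $\varepsilon$-credible interval. The bound in the first row of Table 1 can thus be improved by a factor $\kappa d/\varepsilon^2$ and, up to logarithms, by no more.

## 5 Conclusion

We determined, up to logarithms, the communication cost of a credible interval under LSI. In the worst case, these two numbers are as expensive as $\varepsilon^{-2}$ independent samples of the whole parameter vector.

We did not optimize the constants or the logarithmic exponent, which are large. The factor $n$ in our lower bounds counts both directions of communication, and it uses local losses whose smoothness is comparable to that of their sum. We do not determine the dependence on $n$ when broadcasts are free, or when each $F_i$ is $(L/n)$-smooth. The dependence on $\kappa$ under strong convexity also remains open.

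## Appendix A. Proofs

### A.1 Proof of Proposition 1

Take $L=1$ and $\Gamma=n\kappa d/\eta$. In this proof, "polynomial" means at most $\Gamma^{O(1)}$. We use two published results.

- If $x_{j+1}$ is drawn exactly from $\pi_{y_j}$, then the law $\rho_j$ of $x_j$ satisfies $H_\pi(\rho_j)\le(1+\mu/2)^{-2j}H_\pi(\rho_0)$ [17].
- For a target whose potential has Hessian between $I$ and $3I$, such as $\pi_y$, one random-scan Gibbs update multiplies the divergence to the target by at most $1-1/(3d)$ [18].

**Convergence.** By LSI,
$$H_\pi(\rho_0)\le\tfrac\kappa2\,\mathbb E\|\nabla F(x_0)-x_0\|^2\le\kappa(n^2+4)d.$$
So $K=O(\kappa\log\Gamma)$ exact steps give error $\eta/4$. By (F1), $W_2(\rho_j,\rho_0)\le2\sqrt{2\kappa H_\pi(\rho_0)}$, so the exact chain has polynomial second moments.

Similarly, $H_{\pi_y}(\mathcal N(y,I))=O(n^2d+\|y\|^2)$, and the Gibbs iterates have second moments polynomial in $\Gamma$ and $\|y\|$. Take $K'=O(d\log\Gamma)$. By Pinsker's inequality, Algorithm 1 can be coupled to agree with the exact chain at all outer steps, except with probability $\eta/4$. By Markov's inequality and a union bound, all iterates have polynomial norm, except with a further probability $\eta/4$.

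**One coordinate update.** We must sample from $e^{-v}$ on $\mathbb R$, where $1\le v''\le3$ and $|v'(0)|$ is polynomial. Bisection, with $v'$ evaluated to accuracy $1/4$, finds $t_0$ with $|v'(t_0)|\le1$ in $O(\log\Gamma)$ steps.

Next, draw $t\sim\mathcal N(t_0,2)$ and $U$ uniform on $[0,1]$ from the seed. Accept $t$ if
$$\log U\le v(t_0)-v(t)+(t-t_0)^2/4-1.$$
The right side is at most $-(|t-t_0|/2-1)^2\le0$, so an accepted point has the correct law. The right side is at least $-4$ when $|t-t_0|\le1$, so a trial succeeds with constant probability. We allow $O(\log\Gamma)$ trials.

For each evaluation, every device sends its partial derivative, or its difference of two function values, rounded to precision $\Gamma^{-C}$. This takes $O(\log\Gamma)$ bits. The server announces its decision in $O(1)$ bits, so all parties know the current point exactly.

Since $\log U$ has density at most 1, rounding changes an acceptance decision with probability $O(n\Gamma^{-C})$. The protocol stops if a number exceeds its polynomial range or if the trials run out. With large enough constants, these events add at most $\eta/4$ to the error. Each link carries $O(KK'\log^2\Gamma)$ bits. ∎

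### A.2 Proof of Proposition 2

**Lemma 1.** *A randomized algorithm that finds the sign of every graph with probability at least $2/3$ must read $\Omega(T/\delta^2)$ records.*

*Proof.* For each $\theta$, choose the communities, the permutations $\tau_1,\tau_2$ and the bridges uniformly at random, subject to Definition 3 without its eigenvalue condition. By Friedman's theorem [19], two independent uniform permutations give second eigenvalue at most $2\sqrt3+0.01<7/2$, with probability tending to 1 as the number of vertices grows. So the eigenvalue condition holds with probability at least $0.99$.

Suppose the algorithm reads $Q\le cT/\delta^2$ distinct records, where $c$ is a small constant. Call a name *seen* if it is $o$ or has been revealed as a neighbor. Call it *fresh* if it is neither seen nor already queried.

We compare the true answers with the following ideal ones. An unseen name is declared absent from $V$. For a seen name $u$ with $u_1=\pm1$, the pointers determined by earlier answers, through the inverse relations, are reported as determined. The other pointers are generated in order:

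- For $j\le4$, $\tau_ju$ is a uniform fresh name with the same first coordinate.
- With probability $p_\pm=1/(T(1\pm\theta\delta))$, $\tau_5u$ is a uniform fresh name with the opposite first coordinate. Otherwise $\tau_5u=u$.

Condition the true experiment on a history that the ideal experiment can produce. By symmetry, the unseen vertices of each community form a uniform subset of the fresh names in the corresponding half of the cube. Each half has $N^2/2$ names, so a fresh name lies in $V$ with probability $O(1/N)$.

For $j\le4$, an undetermined $\tau_ju$ is uniform among the vertices of the community whose inverse pointer is undetermined. It is therefore seen with probability $O(Q/N)$, and otherwise it is a uniform fresh name in that half. An undetermined $\tau_5u$ is a bridge with probability
$$\frac{N/T-O(Q)}{|V_\pm|-O(Q)}=p_\pm+O(Q/N),$$
and the other end of the bridge is seen with probability $O(Q/N)$. Summing over the queries, the true and ideal transcripts are within $O(Q^2/N)=O(c^2)$ in total variation, by (1).

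In the ideal experiment, $\theta$ enters only through at most $Q$ coin flips. Changing $\theta$ changes the parameter of a flip from some $p$ to some $p'$, and the resulting divergence is at most $(p-p')^2/(p'(1-p'))=O(\delta^2/T)$. By the chain rule and Pinsker's inequality, the two ideal transcripts are within $O(\sqrt c)$. For small $c$, this contradicts the success probability. ∎

**Two parties.** We use the following case of [13, Theorem 1.2]. Consider a promise problem on $K$ bits whose randomized query complexity, at error $1/3$, is $Q$. Replace each bit by the inner product modulo 2 of two $b$-bit strings, one held by Alice and one by Bob, where $b$ is a sufficiently large multiple of $\log K$. Then the public-coin communication complexity, at error $1/4$, is $\Omega((Q-O(1))b)$.

Apply this to the table of all records. Here $K=2^\ell(1+5\ell)$ and $b=O(\ell)$. By Lemma 1, Alice and Bob need $\Omega(T/\delta^2)$ bits to find $\theta$.

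**Many parties.** A *column* is a vector $w\in\{\pm1\}^{n'}$ whose entries sum to $\pm1$. It is *free at $i$* if $\sum_{j\ne i}w_j=0$. A uniform column is free at $i$ with probability $(n'+1)/(2n')>1/2$.

Choose $b'=O(\ell)$ with $Kb\,2^{-b'}\le0.01$. View each of Alice's $Kb$ bits as a sign $\alpha$. Encode it by $b'$ independent uniform columns, conditioned on the product of their sums being $\alpha$. Device $i\le n'$ receives entry $i$ of every column.

Each name $u$ now has $k=(1+5\ell)bb'=O(\ell^3)$ columns. Their sums determine Alice's strings for $u$, and Bob's strings then determine $r(u)$. So Bob's input defines a decoder $D$, and we obtain a sharing.

Take a protocol of cost $\mathcal C$ for sharings, and reduce its error to $0.01$ by a constant number of repetitions. Alice and Bob publicly choose a uniform $i\le n'$. For each of Alice's bits, they publicly draw $b'$ unconditioned uniform columns. If one of these is free at $i$, Alice resets entry $i$ of the first such column so that the product of the sums equals her bit. Otherwise they give up.

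Let $E$ be the event that one of these $b'$ columns is free at $i$. Flipping entry $i$ of the first free column is an involution of $E$ that reverses the product. The product is a uniform sign, so it is independent of $E$. Conditionally on $E$, both Alice's procedure and the true encoding are uniform on the tuples in $E$ with product $\alpha$. Also $\mathbb P(E)\ge1-2^{-b'}$. The whole simulation is therefore within $0.01$, in total variation, of an experiment in which $i$ is independent of a true encoding.

Alice plays device $i$, and Bob plays all the other parties. In the independent experiment, link $i$ carries $O(\mathcal C/n')$ bits in expectation. They stop at 100 times this bound. This gives a two-party protocol with error at most $0.03$ and cost $O(1+\mathcal C/n')$. Hence $\mathcal C=\Omega(nT/\delta^2)$. ∎

### A.3 Proof of Proposition 3

We first build a density $P_*$ from the graph. We then realize it, up to a negligible error, as a marginal of a posterior that the devices can construct.

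**Step 1: the density $P_*$.** Write $x=(p,q)\in\mathbb R^\ell\times\mathbb R^\ell$. Set $B=\ell^2$ and $c_{u,w}=B(u,w)$. The *needle* from $c$ to $c'$ is the probability density
$$\nu[c,c'](x)=\int_0^1\gamma\big(x-c-t(c'-c)\big)\,dt.$$
Let $g$ be the average of $\nu[c_{o,o},c']$ over $c'$ uniform in $c_{o,o}+[-6B,6B]^{2\ell}$. Define
$$P_*=g+\sum_{u\in V}\sum_{j=1}^5\big(\nu[c_{u,u},c_{u,\tau_ju}]+\nu[c_{u,u},c_{\tau_ju,u}]\big).$$
Its mass is $1+20N$, and we write $\bar P_*$ for its normalization. All its Gaussian centers have norm at most $R=7B\sqrt{2\ell}$.

The background $g$ dominates the tails of the other components. Specifically, for $c\in[-B,B]^{2\ell}$,
$$\gamma(x-c)\le e^{\ell^2}g(x),\qquad\text{and}\qquad\gamma(x-c)\le e^{\ell^2-B\|x-c\|/4}g(x)\ \text{ if }\|x-c\|\ge B/2.\tag{3}$$

To prove this, keep only $t\ge1/2$ in the definition of $g$. This shows that the law of its centers has density at least $\frac12(12B)^{-2\ell}$ on $[-2B,2B]^{2\ell}$. Let $\|c'\|_\infty\le3B/2$. Jensen's inequality on the unit cube centered at $c'$ gives
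$$g(x)\ge\tfrac12(12B)^{-2\ell}e^{-\ell/12}\gamma(x-c')\ge e^{-\ell^2}\gamma(x-c').$$
Taking $c'=c$ gives the first bound in (3). Taking for $c'$ the point $c$ moved a distance $B/2$ towards $x$ gives the second.

**Step 2: LSI for $\bar P_*$.** We begin with a decomposition argument in the spirit of [22]. For $\varphi:V\to\mathbb R$, let
$$\mathcal E_V=\sum_{u\in V}\sum_{j=1}^5(\varphi(u)-\varphi(\tau_ju))^2,$$
and let $m_\pm$ be the mean of $\varphi$ on $V_\pm$. By the eigenvalue condition, the terms with $j\le4$ sum to at least $\sum_\pm\sum_{V_\pm}(\varphi-m_\pm)^2$. Splitting $m_+-m_-$ into three differences along each bridge then gives $(N/T)(m_+-m_-)^2\le3\mathcal E_V$. Therefore
$$\sum_{u\in V}(\varphi(u)-m_+)^2\le2\mathcal E_V+2|V_-|(m_+-m_-)^2\le10T\mathcal E_V.\tag{4}$$

Now let $f$ be smooth. Put $\tilde f(c)=\int f(x)\gamma(x-c)\,dx$ and $\mathcal E=\int\|\nabla f\|^2P_*$. Consider a needle $\nu=\nu[c,c']$ of $P_*$, and any point $c''$ of its segment. Integration along the segment gives the first inequality below, and the Gaussian Poincaré inequality then gives the second:
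$$|\tilde f(c'')-\tilde f(c)|^2\le4R^2\!\int\|\nabla f\|^2\nu,\qquad\int(f-\tilde f(c))^2\nu\le(1+4R^2)\!\int\|\nabla f\|^2\nu.\tag{5}$$

Take $\varphi(u)=\tilde f(c_{u,u})$. If $w=\tau_ju$, then $P_*$ contains a needle from $c_{u,u}$ to $c_{u,w}$ and a needle from $c_{w,w}$ to $c_{u,w}$. Each needle outside $g$ is used once as $(u,j)$ varies. So (5) gives $\mathcal E_V\le8R^2\mathcal E$.

Every needle starts at some $c_{u,u}$ with $u\in V$, and the needles starting at a given point have total mass at most 11. By (4) and (5),
$$\int(f-m_+)^2P_*\le2(1+4R^2)\mathcal E+22\sum_{u\in V}(\varphi(u)-m_+)^2=O(TR^2)\,\mathcal E.$$
Thus $\bar P_*$ has Poincaré constant $O(TR^2)$.

Next we use a Lipschitz perturbation argument, as in [23]. Write $\bar P_*=e^\Psi\gamma$. Then $\|\nabla\Psi\|\le R$. By Jensen's inequality, $\Psi(x)\ge\langle\bar c,x\rangle-R^2/2$, where $\bar c$ is the mean center.

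Suppose that $\sigma=f^2\bar P_*$ is a probability density, and put $\bar{\mathcal E}=\int\|\nabla f\|^2\bar P_*$. The Gaussian LSI, applied to $fe^{\Psi/2}$, gives $H_\gamma(\sigma)\le4\bar{\mathcal E}+R^2$. The variational formula for entropy gives $-\int\langle\bar c,x\rangle\,d\sigma\le H_\gamma(\sigma)+R^2/2$. Hence
$$\mathrm{Ent}_{\bar P_*}(f^2)=H_\gamma(\sigma)-\int\Psi\,d\sigma\le2H_\gamma(\sigma)+R^2\le8\bar{\mathcal E}+3R^2.$$
By (F4), $C_{\rm LS}(\bar P_*)=O(TR^4)$.

**Step 3: the local potentials.** Fix two smooth functions on $\mathbb R$:

- An odd function $\psi$ with values in $[-1,1]$, equal to 0 on $[-\frac14,\frac14]$ and to $\mathrm{sgn}\,t$ for $|t|\ge\frac12$.
- A bounded function $\zeta$ with bounded derivative, such that $\zeta(t)=t$ on $[-2,2]$ and $|\zeta''|\le\frac14$.

Let $\chi(p)=\prod_j\psi(p_j)^2$. Define the smooth maps
$$A^i(x)=\big(\chi(p)\,a^i(\mathrm{sgn}\,p),\ \chi(q)\,a^i(\mathrm{sgn}\,q)\big)\in\mathbb R^{2k},\qquad A=\sum_{i\le n'}A^i.$$
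Since $a$ is sign-valued, $\|A\|_\infty\le1$. For the same reason, $\|A(x)\|^2=k(\chi(p)^2+\chi(q)^2)$ is a public function.

For $(p,v)\in\mathbb R^\ell\times\mathbb R^k$, let $\hat D(p,v)$ be the expectation of $D$ at independent signs with means $\psi(p_j)$ and $\psi(v_j)$. Its entries lie in $[-1,1]$, and their first and second partial derivatives are $O(1)$. It equals $D(\mathrm{sgn}\,p,\mathrm{sgn}\,v)$ when all coordinates have modulus at least $1/2$.

For $r=(r_0,r_1,\dots,r_5)\in[-1,1]\times([-1,1]^\ell)^5$ and $y=(v,v')\in\mathbb R^{2k}$, set
$$G(p,q;r)=e^{-\ell^4(1-r_0)}\sum_{u\in\{\pm1\}^\ell}\sum_{j=1}^5\nu[c_{u,u},c_{u,r_j}](p,q),$$
$$P(x,y)=g(x)+G\big(p,q;\hat D(p,v)\big)+G\big(q,p;\hat D(q,v')\big).$$
For a public number $\lambda$ chosen below, and with $\zeta$ applied coordinatewise, define
$$\Phi_i=-\lambda\langle\zeta(y),A^i(x)\rangle\quad(i\le n'),\qquad\Phi_n=\tfrac\lambda2\big(\|y\|^2+\|A(x)\|^2\big)-\log P(x,y).$$
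Any remaining device takes $\Phi_i=0$. Each function depends only on its owner's input. Their sum is
$$\Phi=U-\log P,\qquad U=\lambda\big(\tfrac12\|y\|^2-\langle\zeta(y),A\rangle+\tfrac12\|A\|^2\big).$$
The term $U$ holds $y$ near $A(x)$, where device $n$ can decode the record it needs.

**Step 4: smoothness.** Index the Gaussian components of $P$ by $\omega$. For a fixed finite measure $d\omega$,
$$P=\gamma(x)\int e^{E_\omega}d\omega,\qquad E_\omega=\langle c_\omega,x\rangle-\tfrac12\|c_\omega\|^2-e_\omega,\qquad e_\omega\ge0.$$
Under the weights proportional to $e^{E_\omega}$, the gradient of $\log(P/\gamma)$ is the mean of $\nabla E_\omega$. Its Hessian is the mean of $\nabla^2E_\omega$ plus the covariance of $\nabla E_\omega$.

For a component of $g$, the function $E_\omega$ is affine with slope at most $R$. For the other components, $c_\omega$ and $e_\omega$ depend on $(x,y)$ through $\hat D$, and
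$$\|\nabla E_\omega\|^2+\|\nabla^2E_\omega\|\le\ell^{O(1)}(1+\|x\|)^2.$$
When $\|x\|\ge2R$, (3) bounds the total weight of these other components by $10\cdot2^\ell e^{\ell^2-B\|x\|/8}\le e^{-\|x\|}$. So the gradient and Hessian of $\log(P/\gamma)$ are bounded by $\ell^{O(1)}$ everywhere, uniformly over decoders.

Choose $\lambda$ to be a fixed power of $\ell$, with $\lambda\ge\ell^5$ and $\lambda\ge4\sup\|\nabla^2\log P\|$. The maps $A^i$ and $A$, and their first two derivatives, are bounded by $\ell^{O(1)}$ independently of $n$. This proves item 1. Moreover,
$$\nabla_y^2U\succeq\tfrac34\lambda I,\qquad\nabla_y^2\Phi\succeq\tfrac12\lambda I\succeq I.\tag{6}$$

**Step 5: the marginal of $x$.** Let $\mathcal B_x=\{y:\|y-A(x)\|_\infty\le1/2\}$. We claim that
$$|P(x,y)-P_*(x)|\le e^{-\ell^3}g(x)\qquad\text{for }y\in\mathcal B_x.\tag{7}$$

Compare $G(p,q;\hat D(p,v))$ with the needles $\nu[c_{u,u},c_{u,\tau_ju}]$ of $P_*$. In both sums, each term with $\|p-Bu\|\ge B/2$ is at most $e^{\ell^2-\ell^4/8}g(x)$, by (3). There are at most $10\cdot2^\ell$ such terms.

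At most one name $u$ has $\|p-Bu\|<B/2$. For this name, $\mathrm{sgn}\,p=u$, all $|p_j|\ge1/2$, and $\chi(p)=1$. Hence $\|v-a(u)\|_\infty\le1/2$, and so $\hat D(p,v)=r(u)$. If $u\in V$, its terms in the two sums coincide. If $u\notin V$, they are absent from $P_*$ and contribute at most $5e^{\ell^2-2\ell^4}g(x)$ to $G$. The same argument applies with $p$ and $q$ exchanged, which proves (7).

On $\mathcal B_x$ we have $U=\frac\lambda2\|y-A\|^2$. By (6), $U\ge\frac38\lambda\|y-A\|^2$ everywhere. Let $Z=\int_{\mathbb R^{2k}}e^{-\lambda\|y\|^2/2}dy$. Then
$$Z^{-1}\int_{\mathcal B_x^c}e^{-3\lambda\|y-A\|^2/8}\,dy\le2^ke^{-\lambda/32}.$$
Also, (3) gives $P\le e^{2\ell^2}g$ for every $y$. Since $g\le P_*$, $k=O(\ell^3)$ and $\lambda\ge\ell^5$, we obtain
$$\left|\frac{Z^{-1}\int e^{-\Phi(x,y)}dy}{P_*(x)}-1\right|\le e^{-\ell^3}+(1+e^{2\ell^2})\,2^ke^{-\lambda/32}\le e^{-\ell^2}.\tag{8}$$
By (F3) and Step 2, the $x$-marginal $\varrho^x$ of $\varrho$ satisfies $C_{\rm LS}(\varrho^x)\le T\ell^{O(1)}$.

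**Step 6: LSI for $\varrho$.** This is the usual two-scale argument; see [24]. Let $L_0=\ell^{O(1)}$ bound $\|\nabla^2\Phi\|$, and let $\mathbb E_x$ denote conditional expectation given $x$. For a positive smooth test function $f$, put $\bar f=(\mathbb E_xf^2)^{1/2}$. Then
$$2\bar f\,\nabla\bar f=2\,\mathbb E_x[f\nabla_xf]-\mathrm{Cov}_x(f^2,\nabla_x\Phi).$$

The map $y\mapsto\nabla_x\Phi$ is $L_0$-Lipschitz. So the norm of the covariance is at most $L_0\bar f^2$ times the $W_2$ distance between the conditional law and its reweighting by $f^2/\bar f^2$. By (6) and (F1), this distance is at most $2(\mathbb E_x\|\nabla_yf\|^2)^{1/2}/\bar f$. Hence
$$\|\nabla\bar f\|^2\le(1+L_0^2)\,\mathbb E_x\|\nabla f\|^2.$$
The chain rule $\mathrm{Ent}_\varrho(f^2)=\mathbb E\,\mathrm{Ent}_x(f^2)+\mathrm{Ent}_{\varrho^x}(\bar f^2)$ now gives
$$C_{\rm LS}(\varrho)\le1+(1+L_0^2)\,C_{\rm LS}(\varrho^x).$$
This proves item 2.

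**Step 7: the bias.** Let $X=p_1/B$. By (8), $\varrho^x$ is within $O(1/N)$ in total variation of $(P_*-g)/(20N)$. Under the latter law, $X=\xi+\xi'/B$. Here $\xi\in[-1,1]$ is the first coordinate of the Gaussian center divided by $B$, and $\xi'$ is an independent standard Gaussian.

On the ten needles of a vertex $u$ we have $\xi=u_1$. The only exceptions are one needle at each end of each bridge, on which $\xi$ is uniform on $[-1,1]$. Both communities contain the same number of bridge ends, so
$$\mathbb E\sin(s\xi)=\frac{10(|V_+|-|V_-|)}{20N}\sin s=\theta\delta\sin s,\qquad\mathbb E\cos(s\xi)\ge1-s^2/2.$$
Adding $\xi'/B$ multiplies both expectations by $e^{-s^2/(2B^2)}$. Item 3 follows. ∎

### A.4 Proof of Proposition 4

Under $\varrho^{\otimes m}$ we have $\mathbb E\sin S=\beta$. The function $h\gamma$ is the derivative of $c_0\gamma(0)\,te^{-t^2}$, so its integral is zero. The first marginal of $\pi$ therefore has density exactly $\gamma(t)(1+\beta h(t))$.

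Let $I$ be $\varepsilon$-credible, with endpoints $-\alpha\le\alpha'$. Then
$$\pi(t\in I)=\gamma(I)+\beta\,w(I),\qquad w(I)=c_0\gamma(0)\big(\alpha e^{-\alpha^2}+\alpha'e^{-\alpha'^2}\big),$$
where an infinite endpoint contributes zero.

Since $|\beta h|\le1/2$ and $\pi(t\notin I)\in[0.04,0.06]$, we have $0.02\le\gamma(I^c)\le0.12$. This forces $\alpha,\alpha'\ge1$ and $\min(\alpha,\alpha')\le3$. Hence $w(I)\ge3c_0\gamma(0)e^{-9}=:1/C_1$. The number $(0.95-\gamma(I))/w(I)$ is therefore within $C_1\varepsilon$ of $\beta$. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

**Upper bound.** Take $M\ge8/\varepsilon^2$ independent draws of $x_1$, and let $\hat q$ be the $\lceil0.95M\rceil$-th smallest. By the Dvoretzky-Kiefer-Wolfowitz inequality, the empirical distribution function is uniformly within $\varepsilon/2$ of the true one, except with probability $2e^{-4}$. In that case, $(-\infty,\hat q]$ has coverage error at most $\varepsilon/2+1/M\le\varepsilon$.

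A joint total variation error of $1/10$ in the draws keeps the success probability above $2/3$. So it suffices to apply Proposition 1 $M=\lceil8/\varepsilon^2\rceil$ times, with $\eta=1/(10M)$.

**Lower bound.** Put $\ell=2\lceil4\log_2(\kappa d/\varepsilon)\rceil$, so that $N\ge(\kappa d/\varepsilon)^4$. We use the potential (2), with the $\Phi_i$ of Proposition 3. If $C$ is large, then $m\ge8$ and $m=\Omega(d/\ell^3)$.

Apart from the last term in (2), all Hessians are block diagonal. That term changes the product density by a factor in $[1/2,3/2]$. By Proposition 3, (F2) and (F3), there is a constant $C_2$ such that Assumption 1 holds with
$$L=\ell^{C_2},\qquad1/\mu=T\ell^{C_2}.$$

If $\kappa<2\ell^{2C_2}$, the claim follows from Theorem 2 after enlarging $C$. Otherwise, let $T$ be the largest power of two with $T\le\kappa\ell^{-2C_2}$, so that the instance has condition number at most $\kappa$. Let $\delta$ be the power of two with
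$$80C_1\varepsilon\le\delta\sqrt m<160C_1\varepsilon.$$
Then $T/\delta^2\le\kappa d/\varepsilon^2\le\sqrt N$. For $C$ large, we also have $T/\delta^2\ge C_0$ and $\delta\sqrt m\le1/4$. So (1) holds.

Let $s=m^{-1/2}$ and $\phi=\mathbb E_\varrho e^{\mathrm isX}$. Both $\delta s$ and $s^2$ are at least $\varepsilon/d$, whereas $1/N\le(\varepsilon/d)^4$. Item 3 of Proposition 3 therefore gives
$$\mathrm{Re}\,\phi\ge1-2/m,\qquad\delta s/2\le\theta\,\mathrm{Im}\,\phi\le3\delta s/2.$$
Since $|\phi|\le1$ and $m\ge8$, it follows that $\delta s/2\le\theta\arg\phi\le2\delta s$ and $|\phi|^m\ge1/10$. Using $\sin t\ge t/2$ on $[0,1]$, we get
$$\theta\beta=|\phi|^m\sin(m\theta\arg\phi)\ge\delta\sqrt m/40\ge2C_1\varepsilon.$$

By Proposition 4, any $\varepsilon$-credible interval reveals $\theta$. The devices build their losses from a sharing without communicating. Proposition 2 now gives
$$\mathsf{CI}(n,d,\kappa,\varepsilon)=\Omega\Big(\frac{nT}{\delta^2}\Big)=\Omega\Big(\frac{n\kappa d}{\varepsilon^2\,\ell^{2C_2+3}}\Big).$$
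This proves Theorem 1.

**Corollary 1.** The upper bound is Proposition 1, applied $M$ times with $\eta=1/(10M)$. For the lower bound, the quantile construction above turns the $M$ outputs into a $\sqrt{8/M}$-credible interval, and Theorem 1 applies. ∎

### A.6 Proof of Theorem 2

We use the hardness of Gap-Hamming under the uniform distribution [20], in the following form. There is a constant $\varepsilon_0>0$ such that two parties holding independent uniform strings in $\{\pm1\}^{K_0}$ need $\Omega(K_0)$ bits to estimate their inner product within $\sqrt{K_0}$ with probability $1-\varepsilon_0$.

**The instance.** Let $\ell=\lceil4\log_2(d/\varepsilon)\rceil$ and $\eta=\ell^{-4}$. Let $K\le2^{\ell-1}$ be a power of two, chosen below. Take $K$ columns, in the sense of Section A.2. Device $i\le n'$ holds their $i$-th entries $a^i\in\{\pm1\}^K$, and device $n$ holds a string $b\in\{\pm1\}^K$. Put
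$$a=\sum_{i\le n'}a^i\in\{\pm1\}^K,\qquad\rho=\langle a,b\rangle/K.$$

Extend each of these strings to a function on $\{\pm1\}^\ell$ as follows. Its value at $u$ is $u_1$ times the entry indexed by the next $\log_2K$ coordinates of $u$. The extensions of $a$ and $b$ have mean zero, and their product has mean $\rho$.

For $z=(X,p)\in\mathbb R\times\mathbb R^\ell$, and with $\chi$ as in Section A.3, define
$$\Phi(z)=\tfrac12\|z\|^2-\eta\,\chi(\ell p)\big(a(\mathrm{sgn}\,p)+b(\mathrm{sgn}\,p)\sin X\big).$$
Device $i\le n'$ holds $-\eta\chi(\ell p)\,a^i(\mathrm{sgn}\,p)$, and device $n$ holds the rest.

Each nonquadratic term vanishes near the origin and has Hessian of norm $O(\eta\ell^3)=O(1/\ell)$. So the potential (2) satisfies $\frac23I\preceq\nabla^2F\preceq\frac43I$, and Assumption 1 holds with $L=4/3$ and $\kappa=2$.

**An interval reveals $\rho$.** For a standard Gaussian $p$, the variable $Y=\chi(\ell p)\in[0,1]$ is independent of $\mathrm{sgn}\,p$, and it equals 1 with probability at least $1/2$. The density of $X$ under $\varrho$ is therefore proportional to
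$$\gamma(X)\,\mathbb E_Y\big[\cosh(\eta Y)\cosh(\eta Y\sin X)+\rho\sinh(\eta Y)\sinh(\eta Y\sin X)\big].$$
The second term is odd in $X$. Thus $\mathbb E_\varrho e^{\mathrm iX/\sqrt m}=\phi_0+\mathrm i\rho\phi_1$, where $\phi_0$ and $\phi_1$ are public real numbers.

Since $\mathbb E_\varrho X^2\le2$, we have $\phi_0\ge1-1/m$. The product of the two hyperbolic sines is $\eta^2Y^2\sin X+O(\eta^4)$, and
$$\int\sin(sX)\sin(X)\,\gamma(X)\,dX=e^{-(1+s^2)/2}\sinh s.$$
It follows that $\Delta:=m\phi_1\asymp\eta^2\sqrt m$.

On the range $|\rho|\le1/(2\Delta)$, the number $(\phi_0+\mathrm i\rho\phi_1)^{m-1}$ has modulus at least $1/e$ and argument in $[-1/2,1/2]$. So on this range,
$$\frac{d\beta}{d\rho}=\Delta\,\mathrm{Re}\,(\phi_0+\mathrm i\rho\phi_1)^{m-1}\ge\Delta/4.$$
By Proposition 4, an $\varepsilon$-credible interval then determines $\rho$ within $4C_1\varepsilon/\Delta$.

Let $K$ be the largest power of two with $K\le(\Delta/(8C_1\varepsilon))^2$. Then $K\asymp d/(\ell^{17}\varepsilon^2)$. For $C$ large, this number is large and at most $2^{\ell-1}$. The interval determines $\langle a,b\rangle$ within $\sqrt K/2$ whenever
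$$|\langle a,b\rangle|\le\sqrt K/(32C_1\varepsilon).$$

Now let the columns and $b$ be independent and uniform. By Chebyshev's inequality, the last condition fails with probability $O(\varepsilon^2)$. Take an interval protocol of cost $\mathcal C$, and use the median of the estimates from a constant number of runs. For $C$ large, this estimates $\langle a,b\rangle$ within $\sqrt K/2$ with probability at least $1-\varepsilon_0/3$, at cost $O(\mathcal C)$.

**Reduction to two parties.** Alice and Bob hold independent uniform strings of length $K_0=K/4$. They publicly draw a uniform $i\le n'$, the $K$ columns, and $b$. Except with probability $e^{-\Omega(K)}\le\varepsilon_0/3$, at least $K_0$ columns are free at $i$.

In the first $K_0$ free columns, Alice overwrites entry $i$ with her string, and Bob overwrites the corresponding entries of $b$ with his. Given everything else, the overwritten entries were independent uniform signs. So the law of the input is unchanged, and it remains independent of $i$.

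Alice plays device $i$, and Bob plays all the other parties. Bob subtracts the public contribution of the other columns, and obtains the inner product of their two strings within $\sqrt K/2=\sqrt{K_0}$. Link $i$ carries $O(\mathcal C/n')$ bits in expectation. Stopping at $3/\varepsilon_0$ times this bound keeps the total error at most $\varepsilon_0$. Therefore
$$\mathcal C=\Omega(nK)=\Omega\Big(\frac{nd}{\ell^{17}\varepsilon^2}\Big).\qquad∎$$
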